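# When Do First Hitting Times Reveal Mixed Memberships?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted first hitting time of a random walk is a popular measure of closeness in sparse networks. It motivates the SLIM and Mixed-SLIM methods, and for a single target node it gives the same ranking as degree-normalized personalized PageRank. We determine when this ranking reflects the memberships under the degree-corrected mixed membership model. At bounded or polylogarithmic mean degree it is asymptotically independent of them, however strong the communities are. It can first succeed at degree $\exp(c_*\sqrt{\log n})$, where $c_*$ is explicit. Above this threshold, success and complete failure alternate as the degree grows, and one explicit series decides which occurs.

## 1 Introduction

Many tasks in network analysis start from a few known nodes and ask which other nodes are similar to them. In a sparse network a typical pair has no edge and no common neighbor, so similarity has to be measured along longer paths. A standard device is to run a random walk and see how soon it reaches the known nodes.

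Block models make it possible to test such a device. The stochastic blockmodel [12] has been extended to heterogeneous degrees [17] and to mixed memberships [1], and the degree-corrected mixed membership (DCMM) model [15] allows both. Much is known about recovery in these models. Spectral methods estimate memberships consistently at polylogarithmic degree [15]. Partial recovery is possible at bounded degree above the Kesten–Stigum threshold [8, 13, 14, 24].

Jing, Li, Ying and Yu [16] proposed the closeness measure $\mathbb E(e^{-\gamma h_{ij}})$, where $h_{ij}$ is the first hitting time, and derived the symmetrized Laplacian inverse matrix (SLIM) from it. Qing and Wang [25] took the same measure as the basis of Mixed-SLIM under DCMM. Both papers go on to analyze eigenvectors. They leave open whether nodes with similar memberships are in fact closer.

Earlier work points in both directions. Mean hitting times degenerate in large graphs [21, 22], whereas discounted ones recover distances in geometric graphs [11]. Personalized PageRank finds sets of small conductance [2], and its mean-field version separates the blocks of a block model [7, 18, 20]. The mean-field approximation holds for large seed sets and can fail for small ones [4], but its failure does not tell us whether the ranking is right. To our knowledge, no threshold for the ranking was known.

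In this paper we find that threshold. Let $d=n^{o(1)}$ be the mean degree and $\lambda$ the second eigenvalue of the membership kernel. For one target node and homogeneous degrees, the ranking carries no information inside the windows
$$n^{1/t}<d<n^{1/t}/\lambda^{2},\qquad t \text{ an integer}.$$
Between the windows it orders the nodes correctly along the leading membership direction. The windows merge below $d=\exp\sqrt{2\log(1/\lambda)\log n}$, so the ranking fails at every smaller degree. We prove this under DCMM and for sets of targets. At bounded degree, even $o(n)$ targets from one community are not enough.

The proofs use several known ideas. These are the percolation representation of broadcasting on trees [10], the weak effect of non-edges [23], Poisson approximation under local dependence [3], and large deviations for sums of random exponentials [5]. The condition $(d\lambda^2)^t\gg n$ for counts of paths of length $t$ is familiar from [14, 24].

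## 2 Degree-corrected mixed membership model

We write "w.h.p." for "with probability tending to one". Constants $c,C>0$ do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$. The adjacency matrix is $A$, and $D_u$ is the degree of node $u$.

Each node $u$ has a degree parameter $\theta_u\in[\theta_-,\theta_+]\subset(0,\infty)$ and a probability vector $\pi_u\in\mathbb R^K$. We call $(\theta_u,\pi_u)$ its *type*. Given the types, edges are independent with
$$p_{uv}=\Pr(A_{uv}=1)=\frac dn\,\theta_u\theta_v\,q(\pi_u,\pi_v),\qquad q(\pi,\tilde\pi)=\pi'P\tilde\pi .$$
The nodes of $S=\{1,\dots,m\}$ are the *landmarks*. Their types are arbitrary and nonrandom; for example, they may all be pure nodes of one community. Put $N=n/m$.

**Assumption 1.** The other types are i.i.d. copies of $(\theta,\pi)$, where $\theta$ is independent of $\pi$, $\mathbb E\theta=1$, and $\mathbb E\pi\pi'$ is nonsingular. The matrix $P\ne\mathbf 1\mathbf 1'$ is symmetric, has positive entries, and satisfies $P\,\mathbb E\pi=\mathbf 1$. Neither $P$ nor the law of $(\theta,\pi)$ depends on $n$.

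The condition $P\,\mathbb E\pi=\mathbf 1$ says that degrees alone do not reveal memberships. It gives the expansion
$$q(\pi,\tilde\pi)=1+\sum_{a=2}^K\lambda_a\phi_a(\pi)\phi_a(\tilde\pi),$$
where the $\phi_a$ are linear, centered and orthonormal. Set $\lambda=\max_a|\lambda_a|\in(0,1)$. Let $q_-$ and $q_+$ be the smallest and largest entries of $P$.

**Assumption 2.** $N\to\infty$ and $d_0\le d=N^{o(1)}$, for a constant $d_0>1$.

## 3 Methodology

### 3.1 Ranking by first hitting times

Fix $\gamma>0$ and put $\alpha=e^{-\gamma}$. Let $h$ be the first time that simple random walk on the observed graph is in $S$. The closeness of node $j$ to the landmarks is
$$f(j)=\mathbb E_j\big(e^{-\gamma h}\big),$$
with $f(j)=0$ if $j$ is not connected to $S$. Nodes are ranked by $f$.

**Remark 1.** Let $S=\{i\}$, and let $\hat W=(I-\alpha \hat D^{-1}A)^{-1}$ be the matrix used in [16, 25], where $\hat D$ is the degree matrix. Then $f(j)=\hat W_{ji}/\hat W_{ii}$. By reversibility this is proportional to $\hat W_{ij}/D_j$. Hence the sets $\{f>y\}$ are exactly the sweep sets of personalized PageRank with seed $i$.

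### 3.2 Measures of performance

We call the ranking **blind** if, for every bounded measurable $g$ with $\mathbb Eg(\pi)=0$,
$$\sup_{y}\Big|\frac1n\sum_{j\notin S}g(\pi_j)\,1\{f(j)>y\}\Big|\to0\quad\text{in probability}.$$
In that case no cut of the ranking beats a random sample, even if the cut is chosen with knowledge of the truth.

The membership direction singled out by the landmarks is
$$\Phi(\pi)=\sum_{a:\lambda_a=\lambda}\bar\phi_a\,\phi_a(\pi),\qquad \bar\phi_a=\frac1m\sum_{s\in S}\theta_s\phi_a(\pi_s).$$
We call the ranking **faithful** if there are possibly random $a_n$ and $b_n>0$ such that, for every $\varepsilon>0$,
$$\frac1n\,\#\Big\{j:\Big|\frac{f(j)-a_n}{b_n}-\Phi(\pi_j)\Big|>\varepsilon\Big\}\to0\quad\text{in probability}.$$

## 4 Theoretical results

Let $\Theta_t$ be a product of $t$ independent copies of $\theta$. The quantity that decides between the two behaviors is
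$$V=\sum_{t\ge1}\mathbb E\min\Big\{\frac{d^{\,t}\,\Theta_t^2}{N},\ \frac{N}{(d\lambda^2)^t}\Big\}.$$

To interpret it, take $\theta\equiv1$. About $d^t/N$ paths of length $t$ join a node to $S$, and memberships change this number by a fraction of order $\lambda^t$. The $t$-th term is large when such paths are numerous, yet too few for that change to exceed their Poisson fluctuation.

To describe $V$, define
$$\psi(s)=\log\mathbb E\theta^{2-s}+s\log\frac1\lambda,\qquad x_+=\min_{1<s\le2}\frac{\psi(s)}{s-1},\qquad x_-=\min_{0\le s<1}\frac{\psi(s)}{1-s}.$$
Convexity of $\psi$ gives $x_++x_-\ge2\log(1/\lambda)$, with equality only when $\theta\equiv1$. Put
$$c_*=\sqrt{x_++x_-},\qquad \mathcal W(\varepsilon)=\bigcup_{t\ge1}\big[N^{1/t}e^{-x_--\varepsilon},\ N^{1/t}e^{x_++\varepsilon}\big].$$

**Lemma 1.** *Under Assumptions 1 and 2, fix $\varepsilon>0$. If $d\in\mathcal W(-\varepsilon)$, then $V\to\infty$. If $d\notin\mathcal W(\varepsilon)$, then $V\to0$.*

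The first theorem treats sparse networks and allows any $o(n)$ landmarks.

**Theorem 1.** *Under Assumptions 1 and 2, there is $c_0>0$ such that the ranking is blind whenever $\log d\le c_0\sqrt{\log N}$.*

For the sharp result we need one more assumption.

**Assumption 3.** $m\le n^{1-\varepsilon_0}$ for some $\varepsilon_0>0$.

The next theorem is our main result.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\gamma>0$ be arbitrary and fixed.*

*(a) If $V\to\infty$, the ranking is blind.*

*(b) If $V\to0$ and no $\lambda_a$ equals $-\lambda$, the ranking is faithful.*

**Corollary 1.** *Under Assumptions 1–3, the ranking is blind whenever $\log d\le(c_*-\varepsilon)\sqrt{\log N}$ for a fixed $\varepsilon>0$. Suppose also that no $\lambda_a$ equals $-\lambda$. Then for every $c>c_*$ there are two sequences with $\log d\sim c\sqrt{\log N}$ such that the ranking is faithful along one and blind along the other.*

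**Remark 2.** The series $V$ does not involve $\gamma$, so no fixed choice of this tuning parameter moves the threshold. Performance is also not monotone in $d$. Multiplying the degree by a constant can turn a faithful ranking into a blind one.

## 5 Examples

**Homogeneous degrees.** If $\theta\equiv1$, then $x_-=0$ and $x_+=2\log(1/\lambda)$. This gives the windows stated in the Introduction. Any degree heterogeneity strictly increases $c_*$.

**Estimating memberships.** Let $P$ have equal diagonal entries and equal, smaller, off-diagonal entries. Let the law of $\pi$ be invariant under permutations of the communities. Then all $\lambda_a$ equal $\lambda$. If the landmarks are pure nodes of community 1, then $\Phi(\pi)$ is a positive multiple of $\pi(1)-1/K$.

Suppose that $0<\tau<\Pr(\pi(1)=1)$. Let $Q_\tau$ be the empirical $\tau$-quantile of $f$, and let $\hat\pi_j(1)$ be
$$\frac{f(j)-Q_\tau}{Q_{1-\tau}-Q_\tau}$$
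truncated to $[0,1]$, or zero if the denominator vanishes.

If $V\to0$, the two rescaled quantiles converge to the values of $\Phi$ at $\pi(1)=0$ and $\pi(1)=1$. Hence $n^{-1}\sum_j|\hat\pi_j(1)-\pi_j(1)|\to0$, and one pure node per community suffices to estimate all memberships. If $V\to\infty$, the same estimator is asymptotically uncorrelated with the truth, since it is a monotone function of $f$.

For instance, take the mixing matrix and membership proportions of Experiment 1 in [25], with $(n_0,x,\rho)=(100,0.4,0.1)$ and constant $\theta$. Then $\lambda\approx0.35$, each blind window spans a factor of about $8.2$ in degree, and $c_*\approx1.45$.

## 6 Discussion

First hitting times were introduced into this area to cope with sparsity. As a measure of closeness, they need degrees larger than any power of $\log n$. The reason is that the walk is weighted toward its earliest arrivals, whose fluctuations hide the signal carried by longer paths.

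Our results concern the closeness values themselves. They do not rule out consistency of the eigenvectors of SLIM, which pool all $n^2$ entries. We have not treated the boundary case $V\asymp1$, polynomial degrees, or a discount $\gamma$ that tends to zero. It would also be interesting to know the smallest degree at which some other weighting of the arrival times gives a faithful ranking.

## Supplementary: proofs

### A. Preliminaries

We use two standard facts.

**(F1)** W.h.p. a given node is either not connected to $S$ or within distance $\log^2n$ of it. Indeed, the breadth-first explorations from the node and from $S$ are supercritical. Within $O(\log n)$ steps each dies out or reaches a frontier of $n^{2/3}$ nodes, and two such frontiers meet or are adjacent w.h.p. See [6, Theorem 3.14] and its proof.

**(F2)** (Esseen [9].) For independent $X_i$ with independent copies $X_i'$,
$$\sup_y\Pr\Big(\Big|\sum_iX_i-y\Big|\le\delta\Big)\le C\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2/\delta^2\}\Big)^{-1/2}.$$
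For a compound Poisson variable with Lévy measure $\nu$, splitting it into many i.i.d. pieces gives the bound $C\big(\int\min\{1,w^2/\delta^2\}\,d\nu\big)^{-1/2}$.

Fix distinct nodes $j_1,j_2,j_3\notin S$, and a function $g$ with $|g|\le1$ and $\mathbb Eg(\pi)=0$.

**Lemma 2.** *The ranking is blind if, for every such $g$,*
$$\Pr\big(f(j_1)=f(j_3)>0\big)\to0,\qquad \mathbb E\prod_{r=1,2}g(\pi_{j_r})\,1\{f(j_r)>f(j_3)\}\to0. \tag{1}$$

*Proof.* Let $H(y)=n^{-1}\sum_{j\notin S}g(\pi_j)1\{f(j)>y\}$. By exchangeability, (1) has two consequences w.h.p. Every positive value of $f$ is taken by $o(n)$ nodes, and $H(f(l))=o(1)$ for all but $o(n)$ nodes $l$.

Let $y\ge0$. If fewer than $\varepsilon n$ nodes have $f>y$, then $|H(y)|\le\varepsilon$. Otherwise consider the $\varepsilon n$ nodes $l$ with the smallest values above $y$. Each satisfies $|H(y)-H(f(l))|\le\varepsilon+o(1)$, and one of them has $H(f(l))=o(1)$. For $y<0$, use the law of large numbers. ∎

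W.h.p., every set $\mathcal C$ of at most $N^{1/10}$ nodes satisfies
$$\Big\|\frac1n\sum_{v\notin\mathcal C}\theta_v\pi_v-\mathbb E\pi\Big\|\le N^{-1/3}. \tag{2}$$

**Lemma 3.** *Let $\mathcal C\ni j_1$ be such a set, disjoint from $S$, and let $\mathcal T$ be a tree on $\mathcal C$. Let $\mathcal Z$ be a set of pairs of nodes, such that each $u\in\mathcal C$ lies in at most $nN^{-1/3}$ or at least $n(1-N^{-1/3})$ of them. Fix all degree parameters and the memberships outside $\mathcal C$, subject to (2). For $b\in\{0,q_-\}$, reweight the prior law of $(\pi_u)_{u\in\mathcal C}$ by*
$$\prod_{uv\in\mathcal T}\big(q(\pi_u,\pi_v)-b\big)\prod_{uv\in\mathcal Z}(1-p_{uv}).$$
*Then $\pi_{j_1}$ has density $1+o(1)$ with respect to its prior.*

*Proof.* By (2) and $P\,\mathbb E\pi=\mathbf 1$, the sum of $\log(1-p_{uv})$ over the pairs of $\mathcal Z$ containing $u$ is either $0$ or $-d\theta_u$, up to $O(dN^{-1/3})$. Pairs inside $\mathcal C$ contribute $O(|\mathcal C|^2d/n)$ in total. So the second product is constant up to a factor $1+o(1)$.

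In the first product, integrating out a leaf gives the constant $1-b$. Remove leaves until only $j_1$ remains. ∎

### B. Proof of Theorem 1

We construct a quantity that is very close to $f$ and carries no information about $\pi_{j_1}$. We then show that near-ties are rare, so that both quantities give the same order.

Give a walk $x_0,\dots,x_t$, stopped on reaching $S$, the weight $\prod_{r<t}\alpha/D_{x_r}$. Then $f(x)$ is the total weight of such walks from $x$. When $f(x)>0$, let $\mathbb Q_x$ be the probability measure proportional to these weights.

Walks longer than $t$ have total weight at most $\alpha^t$, so the mean length under $\mathbb Q_x$ is at most $C(1+\log(1/f(x)))$. By (F1), w.h.p. either $f(x)=0$ or this bound is at most $C\log^3n$. Statements about $\mathbb Q_x$ below apply when $f(x)>0$.

**Step 1: the neighborhood of $j_1$.** Put $R=\lfloor c_1\log N/\log(2d)\rfloor$. Choose $c_1$ so small that the ball of radius $2R+2$ around $j_1$ has expected size at most $N^{1/20}$. By first moment bounds, w.h.p. this ball is a tree with at most $N^{1/10}$ nodes, and it avoids $S\cup\{j_2,j_3\}$. Let $B$ be the ball of radius $R+1$. Set
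$$\kappa=1-q_-/q_+,\qquad\delta=\kappa^{R/2}+N^{-1/10}.$$
If $c_0$ is small, then $d\delta\to0$ and $\delta\log^2N\to0$.

For $x\in\{j_2,j_3\}$, w.h.p.
$$\mathbb Q_x(\text{the walk visits }B)\le n^{-1/2}. \tag{3}$$
To see this, choose $j_1$ uniformly given the graph and $x$. Consider only choices whose ball of radius $2R+2$ has at most $N^{1/10}$ nodes. A given node lies in $B$ for at most $N^{1/10}$ of these choices, since any two of them are within distance $2R+2$. So the left side of (3) has restricted mean at most $CN^{1/10}n^{-1}\log^3n$.

For neighbors $u,v$ with $u\notin S$ we have $f(u)\ge\alpha f(v)/D_u$. Hence $\max_Bf\le(N/\alpha)^{R+1}f(j_1)$. Walks that are in $B$ at some time after $t$ have total weight at most $\alpha^t\max_Bf$. Therefore
$$\mathbb E_{\mathbb Q_{j_1}}(\text{number of visits to }B)\le C\log^2N. \tag{4}$$

**Step 2: a surrogate for $f$.** Independently color each edge $uv$ *white* with probability $q_-/q(\pi_u,\pi_v)$, and *black* otherwise. The probability of a white edge between two nodes then does not depend on their memberships.

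Let $\mathcal C$ be the set of nodes within black distance $R$ of $j_1$, and let $\mathcal C_R$ be those at black distance exactly $R$. Let $A^-$ be the colored graph obtained by deleting the black edges that leave $\mathcal C$. Let $f^-(x)$ be the total weight, computed in $A^-$, of walks from $x$ to $S$ that avoid $\mathcal C_R$.

Call a node *touched* if it lies in $\mathcal C_R$ or is an endpoint of a deleted edge. Walks that avoid touched nodes have the same weight in $f$ and in $f^-$.

Given $A$ and the types, each node of $B$ is touched with probability at most $\kappa^R$, and no other node is touched. By (3), (4) and Markov's inequality, w.h.p. $f^-(x)\ge(1-\delta)f(x)$ for $x=j_1,j_2,j_3$.

Conversely, given $A^-$ and the types, each node outside $\mathcal C$ is touched with probability at most $CdN^{1/10}/n$. By the lower bound just proved, the walks defining $f^-(x)$ have mean length at most $C\log^3n$. So w.h.p. at most a fraction $n^{-1/2}$ of their weight meets touched nodes. Also $f(x)=0$ implies $f^-(x)=0$. Thus w.h.p.
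$$(1-\delta)f(x)\le f^-(x)\le f(x)/(1-\delta),\qquad x=j_1,j_2,j_3. \tag{5}$$

Now condition on $A^-$, which determines $\mathcal C$, on all degree parameters, and on the memberships outside $\mathcal C$. A pair with one end in $\mathcal C_R$ and the other outside $\mathcal C$ is observed only as "white" or "not white", so its likelihood does not involve memberships. All other pairs meeting $\mathcal C$ are fully observed.

W.h.p. the likelihood therefore has the form in Lemma 3, with $b=q_-$ and $\mathcal T$ the black tree on $\mathcal C$. Hence the conditional mean of $g(\pi_{j_1})$ is $o_P(1)$, and the second limit in (1) holds with $f^-$ in place of $f$.

By (5), exchangeability and Lemma 2, it remains to show that
$$\Pr\big(f(j_3)>0,\ |f(j_1)/f(j_3)-1|\le5\delta\big)\to0. \tag{6}$$
Passing to subsequences, we may assume that $d\to\infty$ or that $d$ is bounded.

**Step 3: proof of (6) when $d\to\infty$.** Let $A^0$, $D^0$ and $f^0$ refer to the graph with $j_1$ deleted. Let $\mathcal N$ be the set of neighbors of $j_1$, and put $y=f^0(j_3)$. Given $A^0$ and the types, nodes belong to $\mathcal N$ independently, with probabilities of order $d/n$. The two comparisons used for (5) give $f(j_3)=y(1+O(n^{-1/2}))$ w.h.p.

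W.h.p. $\mathcal N$ contains no landmark and no isolated node of $A^0$. Let $G$ be the inverse of $D^0-\alpha A^0$ restricted to the non-isolated nodes outside $S$. It is nonnegative and has row sums at most $1/(1-\alpha)$. Hence $\sum_{u\ne v\in\mathcal N}G_{uv}=O_P(d^2/n)$.

Subtracting the linear equations for $f$ and $f^0$ gives, for $u\in\mathcal N$,
$$f(u)=f^0(u)+\sum_{v\in\mathcal N}G_{uv}\big(\alpha f(j_1)-f(v)\big).$$
Since $f(v)\le D_{j_1}f(j_1)/\alpha$, the terms with $v\ne u$ total $O_P(d^3/n)f(j_1)$. Solve for $f(u)$ and substitute into $\sum_{u\in\mathcal N}(\alpha f(u)-f(j_1))=0$. On the event in (6), this gives
$$\sum_{u\in\mathcal N}\xi_u=O_P(d\delta+d^3/n)=o_P(1),\qquad \xi_u=\frac{\alpha f^0(u)/y+\alpha^2G_{uu}}{1+G_{uu}}-1 .$$

The $\xi_u$ are determined by $A^0$, and $\xi_u\le\alpha-1$ whenever $f^0(u)\le y$. By exchangeability of $j_3$ with the other nodes, at least $\varepsilon n$ non-isolated nodes outside $S$ have this property, with probability $1-O(\varepsilon)-o(1)$. Then (F2) bounds the conditional probability of $|\sum_{u\in\mathcal N}\xi_u|\le1-\alpha$ by $C(\varepsilon d)^{-1/2}$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (6).

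**Step 4: proof of (6) when $d$ is bounded.** Fix $M$. On the event in (6), $j_1$ is connected to $S$, w.h.p. at distance greater than $M$. Let $U$ consist of the first $M$ nodes of the lexicographically first shortest path from $j_1$ to $S$.

Form $A'$ by deleting every edge that joins $U$ to a leaf outside $S\cup\{j_1,j_3\}$. Then $A'$ determines $U$. It also determines the total weight $y$ of walks from $j_3$ that avoid $U$. By (3), $f(j_3)=y(1+o(1))$.

Condition on $A'$ and the types. Each isolated node of $A'$ outside $S\cup\{j_3\}$ independently stays isolated or attaches to one $u\in U$, with odds $p_{uv}/(1-p_{uv})$. W.h.p. there are at least $cn$ such nodes. So, up to $o(1)$ in total variation, we may draw an i.i.d. sequence of positions in $U$ and attach leaves at the first $T$ of them. Here $T$ is an independent Poisson variable with mean of order $M$.

Choose $\Delta$ so large that, with probability at least $1-1/M$, both $T$ and the $A'$-degrees in $U$ are at most $\Delta$. Eliminating a leaf at $u$ from the linear equations adds $1-\alpha^2$ to the denominator of the factor $\alpha/D_u$. Walks that visit $u$ carry at least a fraction $(\alpha/2\Delta)^{2M}$ of $f(j_1)$, because any walk can be prefixed by a round trip to $u$. So each of the first $\Delta$ leaves lowers $\log f(j_1)$ by at least a constant depending only on $\alpha$, $M$ and $\Delta$.

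Given the sequence of positions, at most one value $T\le\Delta$ therefore gives $f(j_1)=y(1+o(1))$. That value has probability at most $CM^{-1/2}$. Letting $M\to\infty$ proves (6), and with it Theorem 1. ∎

### C. The series $V$

For $0<\delta$, put
$$v_t(\delta)=\mathbb E\min\{d^t\Theta_t^2/N,\ N/(\delta^2d^t)\},$$
so that $V=\sum_tv_t(\lambda^t)$. The function $v_t$ is nonincreasing, and it changes by a bounded factor when $\delta$ does.

**Lemma 4.** *Let $t_0=\log N/\log(d\theta_+)-\frac12$. For $0<\delta\le1$ and large $n$,*
$$\sum_{t\ge t_0}v_t(\delta)\ge\delta^{-1}(d\theta_+)^{-1/2}.$$

*Proof.* Let $\mathbb E^*$ denote expectation when the factors of $\Theta_t$ are size-biased, and put $w_t=N/(d^t\Theta_t)$. Then $v_t(\delta)=\mathbb E^*\min\{1/w_t,\,w_t/\delta^2\}$.

Since $\mathbb E^*\log(d\theta)>0$, there is a first $t$ with $w_t\le\delta\sqrt{d\theta_+}$. This $t$ satisfies $t\ge t_0$ and $w_t\ge\delta/\sqrt{d\theta_+}$. Its term alone gives the bound. ∎

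Taking $\delta=\lambda^{t_0}$ shows that $V\to\infty$ when $\log d\le c_0\sqrt{\log N}$, after decreasing $c_0$ if necessary.

**Proof of Lemma 1.** Put $x_t=\log d-t^{-1}\log N$ and
$$\Gamma(x)=\min_{0\le s\le2}\{(1-s)x+\psi(s)\}.$$
The function $\Gamma$ is continuous and positive on $(-x_-,x_+)$. Outside this interval it is at most $-c$ times the distance to the interval.

Write $a$ and $b$ for the two entries of the minimum in the $t$-th term of $V$. The inequality $\min\{a,b\}\le a^{1-s/2}b^{s/2}$ gives $v_t(\lambda^t)\le e^{t\Gamma(x_t)}$. If $d\notin\mathcal W(\varepsilon)$, the $t$-th term is thus at most $e^{-c\varepsilon t}$. Each fixed term tends to zero, so $V\to0$ by dominated convergence.

If $d\in\mathcal W(-\varepsilon)$, there is $t\to\infty$ with $x_t\in[-x_-+\varepsilon,x_+-\varepsilon]$. Let $s$ attain $\Gamma(x_t)$, and tilt the law of $\theta$ by $\theta^{2-s}$. Then
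$$v_t(\lambda^t)=e^{t\Gamma(x_t)}\,\tilde{\mathbb E}\min\{(a/b)^{s/2},\,(b/a)^{1-s/2}\}.$$
Under the tilted law, $(2t)^{-1}\log(a/b)=x_t-\psi'(s)+o_P(1)$. The number $x_t-\psi'(s)$ is zero if $0<s<2$, nonnegative if $s=2$, and nonpositive if $s=0$. In each case the last expectation is $e^{-o(t)}$. Hence $V\to\infty$. ∎

### D. A compound Poisson approximation

Let $(X_\sigma)$ be a finite family of bounded random vectors in $[0,\infty)^3$, and let $|\cdot|$ be the $l_1$ norm. Suppose that for each $\sigma$ we are given:

- a $\sigma$-field $\mathcal G_\sigma$;
- $\mathcal G_\sigma$-measurable vectors $X^\sigma_{\sigma'}$, for $\sigma'\ne\sigma$;
- a finite measure $\nu_\sigma$ with bounded support.

Put $\Delta_\sigma=\sum_{\sigma'\ne\sigma}|X_{\sigma'}-X^\sigma_{\sigma'}|$, and
$$\mu_\sigma=\int|z|\,d\nu_\sigma,\qquad e_\sigma=\mathbb E\int|z|\,\big|\Pr(X_\sigma\in dz\mid\mathcal G_\sigma)-\nu_\sigma(dz)\big|.$$

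**Lemma 5.** *Let $Y$ be compound Poisson with Lévy measure $\sum_\sigma\nu_\sigma$. Let $\chi$ be a bounded function whose first and second partial derivatives are bounded by $M_1$ and $M_2$. Then*
$$\Big|\mathbb E\chi\Big(\sum_\sigma X_\sigma\Big)-\mathbb E\chi(Y)\Big|\le M_1\sum_\sigma e_\sigma+M_2\sum_\sigma\Big(\mathbb E\big[|X_\sigma|\Delta_\sigma\big]+\mu_\sigma\,\mathbb E\big[\Delta_\sigma+|X_\sigma|\big]\Big).$$

*Proof.* Keep each $X_\sigma$ independently with probability $p$. Add an independent compound Poisson vector with Lévy measure $(1-p)\sum_\sigma\nu_\sigma$. Call the result $T$, and let $T_\sigma$ be $T$ without the term $\sigma$. Then
$$\frac{d}{dp}\mathbb E\chi(T)=\sum_\sigma\mathbb E\Big[\chi(T_\sigma+X_\sigma)-\chi(T_\sigma)-\int\big(\chi(T+z)-\chi(T)\big)\,\nu_\sigma(dz)\Big].$$
In the term $\sigma$, replace both $T_\sigma$ and $T$ by the version of $T_\sigma$ built from the $X^\sigma_{\sigma'}$. This costs at most the stated multiple of $M_2$. Conditioning on $\mathcal G_\sigma$ bounds what remains by $M_1e_\sigma$. Integrate over $p\in[0,1]$. ∎

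### E. Proof of Theorem 2

By Theorem 1 and the consequence of Lemma 4 noted above, we may pass to a subsequence on which $\log d\ge c_0\sqrt{\log N}$. Put
$$\ell=\log N/\log d,\qquad L=\lceil\log^2n\rceil.$$
Then $\ell\to\infty$ and $\ell=O(\log d)$, so $C^\ell=d^{O(1)}$ for every constant $C$. By Assumption 3, $d$ exceeds every power of $L$. Fix a large integer $C_1$, and put
$$k=\lfloor\ell\rfloor-C_1,\qquad F_x=N\alpha^{-k}f(x),\qquad J=\{j_1,j_2,j_3\}.$$

**Step 1: reduction to paths.** Let $\tilde D_u$ be $D_u$ truncated to the interval $d\theta_u[1-d^{-1/3},1+d^{-1/3}]$. By Chernoff's bound, w.h.p. $\tilde D_u=D_u$ for all $u$. On a path of length at most $L$, replacing every $\tilde D_u$ by $d\theta_u$ changes the product by a factor of at most 2. We do this in all moment bounds.

Group the walks from $x$ by their loop erasure [19, Chapter 9]. A self-avoiding path $x_0,\dots,x_t$ receives its own weight, multiplied by one diagonal Green function for each $x_r$ with $r<t$. Each such factor lies in $[1,1+C/d]$, because every transition probability is $O(1/d)$.

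Paths longer than $L$ contribute at most $\alpha^L$ to $f(x)$. The expected number of paths shorter than $k$ is at most $\sum_{t<k}(Cd)^t/N=o(1)$.

Give a path of length $t\in[k,L]$ the weight $N\alpha^{t-k}\prod_{r<t}\tilde D_{x_r}^{-1}$. The factor $A_{uv}/(d\theta_u)$, summed over a new node $v\notin S$, has mean at most 1. Summed over $v\in S$, it has mean at most $C/N$. So the total weight has mean $O(1)$, and it equals $F_x+O_P(L/d)$.

**Step 2: exposing the two ends.** Reveal all edges and non-edges at nodes within distance 1 of $J\cup S$, and the types of all nodes within distance 2. Call this information $\mathcal F$. Let $\partial_x$ and $\partial_S$ be the nodes at distance exactly 2 from $x\in J$ and from $S$. Let $\mathcal O$ be the set of nodes at distance more than 2 from $J\cup S$.

Since $d^2/N\le n^{-\varepsilon_0/2}$, w.h.p. the revealed graph has the following properties, which we assume from now on.

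- The three neighborhoods of the nodes of $J$ are trees, disjoint from each other and from the neighborhood of $S$.
- Every fully revealed degree satisfies $D_u=\tilde D_u$.
- Each node has $O(1)$ neighbors in $S$, and each node outside $S$ has $O(1)$ neighbors adjacent to $S$.

It follows that $|\partial_x|\asymp d^2$ and $|\partial_S|\asymp md^2$. Given $\mathcal F$, the types in $\mathcal O$ are i.i.d., with density $1+O(d^2/N)$ relative to the prior. The unrevealed edges follow the model.

Call a path *regular* if $x_2\in\partial_x$, $x_{t-2}\in\partial_S$, and all nodes between these two lie in $\mathcal O$. An irregular path needs a chord, or an additional connection of length at most two to $J\cup S$. Given the path, this has probability $O(L^2d^2/N)$. Irregular paths therefore have total weight $O_P(L^2d^2/N)$.

Group regular paths by their middle segment $\sigma=(u,\dots,v)$, which has $t-4$ edges. The total weight of the group is
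$$X_\sigma=1\{\sigma\text{ is present}\}\;N\alpha^{t-k}\,\omega_u\,\omega_v\prod_{y\in\sigma}\tilde D_y^{-1},$$
where
$$\omega_u=\frac1{D_xD_{x_1}}\asymp d^{-2},\qquad \omega_v=\sum_{y\sim v}\frac{\#\{s\in S:s\sim y\}}{D_y}\asymp d^{-1}.$$
Regard $X_\sigma$ as a vector in the coordinate $x\in J$, and write $F=(F_x)_{x\in J}$. Then
$$F=\sum_\sigma X_\sigma+O_P(L/d). \tag{7}$$

**Step 3: applying Lemma 5.** Work conditionally on $\mathcal F$. Let $\mathcal G_\sigma$ be generated by the types and edges that do not involve nodes of $\sigma$. Set $X^\sigma_{\sigma'}=0$ if $\sigma'$ meets $\sigma$. Otherwise compute it as $X_{\sigma'}$, ignoring edges to $\sigma$.

We claim that, given the types on $\sigma$ and its presence,
$$\mathbb E\Delta_\sigma\le CL^2/d^2. \tag{8}$$
Segments that are disjoint from $\sigma$ but adjacent to it have expected total weight $O(L^2d/n)$.

For segments $\sigma'\ne\sigma$ that meet $\sigma$, sum over $\sigma'$ one step at a time. A step along an edge of $\sigma$ contributes $O(1/d)$. A step into $\sigma$ along any other edge contributes $O(L/n)$. A step to a new node of $\mathcal O$ contributes at most $1+O(d^2/N)$. So any $L$ such steps together contribute a bounded factor. The initial weights $\omega_u$ have bounded sum, and the terminal factor $N\omega_v/(d\theta_v)$ is $O(N/d^2)$. There are two cases.

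- Suppose $\sigma'$ has the same endpoint as $\sigma$. Since $\sigma'\ne\sigma$, at one of at most $L$ positions it enters $\sigma$ along an edge outside $\sigma$. The total is $O((L^2/n)(N/d^2))$.
- Suppose it has another endpoint. Its last step and terminal factor sum to $O(|\partial_S|N/(nd^2))=O(1)$. It either starts at the first node of $\sigma$, which costs $O(d^{-2})$, or enters $\sigma$ later, which costs $O(L^2/n)$.

This proves (8). The same bound holds without conditioning on $\sigma$, and $\mathbb E|X_\sigma|\le C/d^2$.

Define $\nu_\sigma$ as the law of $X_\sigma$, away from zero, in an idealized model. In that model the inner types follow the prior. Each $y\in\sigma$ has an independent $\mathrm{Poisson}(d\theta_y)$ number of edges, besides its revealed edges and those of $\sigma$.

Outside a $\mathcal G_\sigma$-event of probability $O(N^{-1/3})$, the true numbers of such edges have means $d\theta_y+O(dN^{-1/3})$. Poisson approximation of Bernoulli sums, together with the bound $O(L^2d/n)$ for chords, gives $e_\sigma\le N^{-1/4}\mu_\sigma$ for large $n$. Within this error we may also rescale $\nu_\sigma$ so that the number of choices of inner nodes counts as $n^{t-5}$.

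Integrating out the inner memberships gives the iterated kernel
$$q_r(\pi,\tilde\pi)=1+\sum_a\lambda_a^r\phi_a(\pi)\phi_a(\tilde\pi).$$
The vector $Y$ of Lemma 5 thus has independent coordinates $Y_x$, with Lévy measures
$$\nu_x(\cdot)=\sum_{t=k}^L\sum_{u\in\partial_x}\sum_{v\in\partial_S}\frac{d^{t-4}}n\,\theta_u\theta_v\,q_{t-4}(\pi_u,\pi_v)\,\mathbb E\big[\Theta_{t-5}^2\,1\{w\in\cdot\}\big]. \tag{9}$$
Here $w$ is the idealized weight. Its law does not involve memberships, and $w\asymp N\alpha^{t-k}/(d^t\Theta_{t-5})$.

We have $\sum_\sigma\mu_\sigma=O(1)$. So (7), (8) and Lemma 5 give
$$\mathbb E[\chi(F)\mid\mathcal F]-\mathbb E[\chi(Y)\mid\mathcal F]=o_P(1) \tag{10}$$
for uniformly bounded, $\mathcal F$-measurable test functions with $M_1=O(d^{2/3})$ and $M_2=O(d^{4/3})$.

**Step 4: the size of the noise.** Let $\nu_x^0$ be the measure (9) with $q_{t-4}$ replaced by 1. For $\lambda^\ell\le\delta\le1$,
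$$I_x(\delta):=\int\min\{1,w^2/\delta^2\}\,d\nu^0_x\asymp\sum_{t=k}^Lv_t(\delta\alpha^{k-t}).$$
For $C_1$ large, the terms with $|t-\ell|>C_1$ contribute $o(1)$ to this sum, to $\sum_tv_t(\delta)$, and to $V$. To check this, use the first entry of the minimum for $t<\ell$ and the second for $t>\ell$.

The remaining terms agree up to bounded factors. Hence $I_x(\delta)$ and $\sum_tv_t(\delta)$ tend to zero together, and tend to infinity together. When $\delta=\lambda^\ell$, the same holds for $V$.

**Step 5: proof of (a).** Put $\delta=\max\{\lambda^\ell,d^{-2/3}\}$. Then $I_x(\delta)\to\infty$. This follows from $V\to\infty$ if the first entry is the larger, and from Lemma 4 otherwise. Choose $\delta'$ with $\delta'/\delta\to\infty$ so slowly that $I_x(\delta')\to\infty$.

In (9) we have $|q_{t-4}-1|\le C\lambda^\ell$. Write $Y_x=Y_x^-+Y_x^+$, where $Y_x^-$ has Lévy measure $(1-C\lambda^\ell)\nu_x^0$. The remainder $Y_x^+$ is nonnegative and has mean $O(\lambda^\ell)=o(\delta')$. So (10) holds with $Y^-$ in place of $Y$, for functions that are smooth at scale $\delta'$.

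By (F2), for $r=1,2$, the probability that $|Y^-_{j_r}-Y^-_{j_3}|\le2\delta'$ tends to zero. A smooth bump function transfers this to the event $|F_{j_r}-F_{j_3}|\le\delta'$. This gives the first limit in (1).

It also lets us replace the product of indicators in (1) by a function $\chi$ that is smooth at scale $\delta'$. The second expression in (1) is therefore
$$\mathbb E\big[g(\pi_{j_1})\,g(\pi_{j_2})\,\mathbb E[\chi(Y^-)\mid\mathcal F]\big]+o(1).$$
The inner expectation depends only on the revealed graph and on degree parameters. Apply Lemma 3 with $\mathcal C$ the ball of radius 2 around $j_1$, with $b=0$, and with $\mathcal Z$ the revealed non-edges. It shows that the expression tends to zero. Lemma 2 proves (a).

**Step 6: proof of (b).** Put $\delta=\lambda^\ell$ and $x=j_1$. By Step 4, $I_x(\delta)\to0$. Lemma 4 then gives $\delta\ge d^{-1/2}$ for large $n$, so (10) applies at scale $\varepsilon\delta$ for every fixed $\varepsilon>0$.

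Call a jump in (9) *light* if $N\alpha^{t-k}/(d^t\Theta_{t-5})\le\delta$. The other jumps have total intensity $O(I_x(\delta))=o(1)$. The sum of the light jumps has variance $O(\delta^2I_x(\delta))=o(\delta^2)$. Hence $Y_x$ equals the mean of that sum, up to $o_P(\delta)$.

Put $p_t=\mathbb E[\Theta_{t-5}1\{\text{light}\}]\in[0,1]$. Since $\theta\ge\theta_-$, we have $p_t=1$ for $t\ge\ell+C$. In the idealized model $\mathbb E[d\theta_y/\tilde D_y\mid\theta_y]=1+O(1/d)$. Therefore
$$Y_x=\sum_{t=k}^L\alpha^{t-k}p_t\sum_{u,v}\omega_u\,\frac{\omega_v}{md}\,q_{t-4}(\pi_u,\pi_v)+o_P(\delta). \tag{11}$$

By Bernstein's inequality, w.h.p. the average of $\phi_a$ over the neighbors of $y$ is $\lambda_a\phi_a(\pi_y)+o(1)$, uniformly over all nodes $y$. Applying this twice at each end gives
$$\sum_u\omega_u\phi_a(\pi_u)=\lambda_a^2\phi_a(\pi_x)+o(1),\qquad \sum_v\frac{\omega_v}{md}\phi_a(\pi_v)=\lambda_a^2\bar\phi_a+o(1).$$
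Also $\sum_u\omega_u=1+O(1/d)$. Eigenvalues with $|\lambda_a|<\lambda$ contribute $o(\delta)$ to (11), because $\ell\to\infty$. Thus
$$Y_x=a+b\,\Phi(\pi_x)+o_P(\delta),$$
where
$$a=\sum_{v\in\partial_S}\frac{\omega_v}{md}\sum_{t=k}^L\alpha^{t-k}p_t,\qquad b=\sum_{t=k}^L\alpha^{t-k}p_t\lambda^t\asymp\delta .$$

By (10), the same expansion holds for $F_x$. Neither $a$ nor $b$ depends on $x$. Exchangeability and Markov's inequality give (b), with $a_n=\alpha^ka/N$ and $b_n=\alpha^kb/N$. ∎

### F. Proof of Corollary 1

By Theorem 1 we may assume $\log d\asymp\sqrt{\log N}$. On the logarithmic scale each window of $\mathcal W(0)$ has length $c_*^2$. Consecutive windows near $d$ are shifted by
$$\frac{\log N}{t(t+1)}\sim\frac{\log^2d}{\log N}.$$

If $\log d\le(c_*-\varepsilon)\sqrt{\log N}$, the windows overlap by a fixed amount. Then $d\in\mathcal W(-\varepsilon')$ for some $\varepsilon'>0$.

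If $c>c_*$, take $t=\lfloor\sqrt{\log N}/c\rfloor$. The gap between windows $t$ and $t+1$ has limiting length $c^2-c_*^2>0$. Choose $d$ in the middle of this gap for one sequence, and in the middle of window $t$ for the other.

In all cases the claim follows from Lemma 1 and Theorem 2. ∎
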